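\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Block Size Determines the Cost of Resolution-Complete Motion Planning with Interval Joints, Assuming ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the patterns of coupling between joints that allow efficient resolution-complete motion planning. Each of $n$ joints ranges over an interval, motions are reversible, and two joints are adjacent in the coupling graph if some constraint involves both. Let $\beta$ be the size of the largest biconnected block of this graph. Whenever a motion with clearance $\eps$ exists, our planner establishes feasibility with $O(n\beta(1/\eps+4)^\beta)$ local tests and operations. It then outputs a motion with a delay between steps that is polynomial in this quantity. Conversely, planning is PSPACE-complete at inverse-polynomial clearance on rings, and on every efficiently constructible family of graphs with polynomially large blocks. Under the Exponential Time Hypothesis (ETH), an exponent proportional to $\beta$ is necessary for each individual graph with $\beta$ above an absolute constant. Thus, under ETH, a class of coupling graphs admits planning in time polynomial in the input size and $1/\eps$ exactly when its blocks have bounded size. The lower bounds hold even for polyhedra that translate along line segments in space.
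\end{abstract}

\section{Introduction}

Planners for robots with many joints rely on decomposition. They solve problems of low dimension and then try to assemble the answers into one motion. This raises a basic question: what structure must a problem have for decomposition to remove the exponential dependence on dimension while keeping a guarantee of completeness?

Without any structure, motion planning is PSPACE-hard \cite{reif}, and the roadmap algorithm of Canny \cite{canny} is exponential in the number $n$ of joints. The standard guarantees for grids and probabilistic roadmaps \cite{kavraki} use on the order of $(1/\eps)^n$ points for a path with clearance $\eps$.

The Randomized Possibility Graph (RPG) of Grey et al.\ \cite{grey} finds a route that satisfies low-dimensional necessary conditions, and passes it to a whole body planner. The analysis in \cite{source}, which is our starting point, argues that this division improves the rate of convergence. Its last stage still searches the full configuration space, because a necessary condition need not be sufficient. Multilevel planners \cite{orthey,fibration} likewise use projections to guide a search of the full space.

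For robots that move along fixed paths, Sim\'eon et al.\ \cite{simeon} form the graph of pairs that can collide, and search its connected components separately. The exponent is then the size of the largest component. Abrahamsen et al.\ \cite{abrahamsen} study a discrete variant in which robots cannot reverse.

When the task is only to find one feasible point, the role of such a graph is well understood. Freuder \cite{freuder} bounded the search by the largest biconnected block, but the decisive parameter turned out to be treewidth \cite{grohe,marx}. Connecting two feasible points is different. If a variable can jump between values, Wrochna \cite{wrochna} showed that the problem is PSPACE-complete even on a chain; see also \cite{hatanaka}.

In this paper, we answer the question for every coupling graph, for joints that move continuously and reversibly in intervals. The decisive parameter is the size $\beta$ of the largest block. We show that the necessary conditions supplied by the individual blocks become sufficient once the joints are restricted to a suitable box, and that this box can be found in time linear in the size of the blocks' roadmaps (Theorem~\ref{thm:criterion}). This gives a resolution-complete planner with exponent $\beta$ in place of $n$ (Theorem~\ref{thm:upper}). We then show that every 2-connected graph, however sparse, can simulate a register machine. Under ETH, the exponent $\beta$ is therefore optimal up to a constant factor for each graph with large enough $\beta$ (Theorem~\ref{thm:lower}). For example, a chain of $n$ joints costs $O(n/\eps^2)$, while one more constraint, closing the chain into a ring, makes the problem PSPACE-complete.

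The planner rests on the classical mountain climbing theorem \cite{homma,whittaker}, which Goodman et al.\ \cite{gpy} applied to moving a ladder. Lemma~\ref{lem:climb} is that theorem, with a version of its usual parity proof. Comparing an invariant of the start with that of the goal is also the strategy used for sliding tokens on trees \cite{demaine}. The form of our lower bound for individual graphs follows Marx \cite{marx}.

\section{Problem Definition}

\subsection{Resolution Completeness}

A configuration is a point $x\in[0,1]^n$. A \emph{constraint} has a scope $S\subseteq\{1,\dots,n\}$ and requires the coordinates in $S$ to lie in a given subset of $[0,1]^S$. An instance consists of constraints, which define the feasible set $C$, and two points $s,t\in C$. A solution is a continuous path in $C$ from $s$ to $t$. It has \emph{clearance} $\eps$ if every configuration within $\eps$ of it is feasible. Distances between configurations use the maximum norm.

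A planner is \emph{resolution-complete} if, given an instance and $\eps\in(0,1]$, it answers ``yes'' whenever a solution with clearance $\eps$ exists and ``no'' whenever no solution exists. Our lower bounds apply to this weak requirement. Our planner also produces a solution whenever it answers ``yes.''

\subsection{Coupling Graphs}

Let $H$ be a graph on $\{1,\dots,n\}$. An instance is \emph{on} $H$ if every scope is a clique of $H$. The \emph{blocks} of $H$ are its maximal 2-connected subgraphs, its bridges, and its isolated vertices. There are at most $n$ blocks, every clique lies in one, and the bipartite graph joining each block to its vertices is a forest. We write $\beta(H)$ for the largest number of vertices in a block.

A \emph{local test} reports whether a point or an axis-parallel segment in $[0,1]^B$ satisfies all constraints whose scopes lie in the block $B$. Our planner accesses the constraints only through these tests. For the lower bounds we use \emph{polygonal} instances, in which every constraint is a finite union of rational convex polygons in two coordinates. Local tests then take polynomial time.

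\subsection{Tree Systems}

The planner works with finite roadmaps that share single coordinates. A \emph{module} $B$ is a finite simple undirected graph together with a set of \emph{ports}. Each vertex assigns an integer value to each port of $B$. An edge either changes no value, in which case it is \emph{internal}, or changes exactly one value by one. A \emph{tree system} $X$ is a finite set of modules whose module--port incidence graph is a tree. Its size is the total number of vertices, edges and incidences. We assume that each edge is marked with the port that it changes.

A \emph{state} $z$ chooses a vertex $z_B$ in each module so that all modules at a port $v$ give it the same value $z_v$. In a \emph{move}, either one module crosses an internal edge, or all modules at one port cross edges that change that port in the same direction. The other modules stay still. States and moves form an undirected graph, which can be exponentially larger than $X$. Components and walks in $X$ refer to this graph.

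A \emph{subsystem} is a subset of the modules that is itself a tree system. It can be enlarged to any subsystem containing it by attaching modules one at a time, each at exactly one port. A walk in $X$ restricts to a walk in each subsystem. We use the same letter for a state and its restrictions.

A \emph{box} $I$ assigns an integer interval $I_v$ to each port. The system $X|I$ is obtained by deleting all vertices with a value outside the box. The \emph{bounding box} of a component consists of the ranges of the ports on it.

\subsection{The Planner}

There are three stages.

\paragraph{Block Roadmaps}
We lay a grid on each block and apply local tests to its points and edges. Each block becomes a module.

\paragraph{Box Growth}
Given a state $s$ in a box $I$, let $R_B(I)$ be the component of $s_B$ in the single module $B|I$. Call an end of $I_v$ \emph{open} if, for every module $B$ at $v$, some vertex of $R_B(I)$ has an edge that takes $v$ past that end. Begin with $I_v=\{s_v\}$ for all $v$. While some end is open, extend it by one. Call the final box $I(s)$.

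We compute $I(t)$ in the same way. The planner answers ``yes'' if $I(s)=I(t)$ and $t_B\in R_B(I(s))$ for every $B$.

\paragraph{Motion Extraction}
After a positive answer, walks in the individual modules are combined into a walk in $X$, which is output one move at a time.

\section{Proof of Completeness}

We first show that Box Growth decides connectivity in a tree system exactly. We then construct the motion, and finally return to the continuous problem.

\subsection{Completeness of Box Growth}

\begin{lemma}[Mountain climbing]\label{lem:climb}
Let $P$ and $Q$ be walks whose vertices have integer heights in $[l,r]$, changing by at most one per step. Suppose that both start at height $l$ and finish at height $r$. Then two climbers, who may step backward as well as forward, can travel from the starts of $P$ and $Q$ to their ends so that at each time either one takes a level step or both step to the same new height.
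\end{lemma}

\begin{proof}
If $l=r$, they walk one after the other. Otherwise write $P=(p_0,\dots,p_f)$, and cut $Q$ into \emph{pieces} that each contain exactly one change of height. Let $q_0,\dots,q_m$ be the ends of the pieces, in order. Call $q_j$ a \emph{turn} if $0<j<m$ and its two pieces both lead up from it or both lead down.

Define a graph $\Gamma$ on the pairs $(i,j)$ for which $p_i$ and $q_j$ have equal height. A step of $P$ and a piece of $Q$ that span the same two heights give an edge from their pair of lower ends to their pair of upper ends. A level step $p_ip_{i+1}$ and a non-turn $q_j$ at that height give an edge from $(i,j)$ to $(i+1,j)$. The climbers can execute every such edge.

We pair up the edges at each vertex $(i,j)$. If $q_j$ is a turn, we pair the two edges that use the same step of $P$. If it is not, exactly one piece leaves $q_j$ in each vertical direction that stays in $[l,r]$. The edges at $(i,j)$ then correspond bijectively to the steps of $P$ at $p_i$, and we pair them when there are two.

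An edge is left unpaired only when $p_i$ is an end of $P$ and $q_j$ is a non-turn. The only non-turns at heights $l$ and $r$ are $q_0$ and $q_m$. So there is one unpaired edge at $(0,0)$, one at $(f,m)$, and no other. Following partners from the first leads to the second.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $X$ be partitioned into subsystems $X'$ and $X''$ that share only the port $v$. Let $Z$ be the component of $s$ in $X$, and let $[l,r]$ be the range of $v$ on $Z$. Let $Z'$ and $Z''$ be the components of $s$ in $X'$ and $X''$ when $v$ is restricted to $[l,r]$. Then:
\begin{enumerate}
\item[(a)] $Z$ contains every state $z\in Z'\times Z''$ with $z_v\in\{l,r\}$;
\item[(b)] the projection of $Z$ to $X'$ is $Z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $Z\subseteq Z'\times Z''$. Choose $a,c\in Z$ with $a_v=l$ and $c_v=r$. With the value of $v$ as height, the steps allowed in Lemma~\ref{lem:climb} are moves of $X$.

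For (a), if $z_v=r$, apply that lemma to walks from $a$ to $z$ in $Z'$ and in $Z''$. If $z_v=l$, use walks from $z$ to $c$.

For (b), take $z'\in Z'$. Apply the lemma to a walk from $a$ through $z'$ to $c$ in $Z'$, and any walk from $a$ to $c$ in $Z''$. The first climber must visit $z'$.
\end{proof}

The next lemma says that the rest of the system affects what a subsystem can reach only through a box.

\begin{lemma}\label{lem:project}
Let $Z$ be the component of $s$ in a tree system $X$, and let $I$ be its bounding box.
\begin{enumerate}
\item[(a)] For every subsystem $Y$, the projection of $Z$ to $Y$ is the component of $s$ in $Y|I$.
\item[(b)] Fix a port $v$ and an end of $I_v$. For each module $B$ at $v$, choose $u_B\in R_B(I)$ with $v$ at that end. Then some $z\in Z$ has $z_B=u_B$ for all these modules.
\end{enumerate}
\end{lemma}

\begin{proof}
For a subsystem $Y$, let $Z_Y$ be the component of $s$ in $Y|I$. It contains the projection of $Z$, so each port $v$ of $Y$ has range exactly $I_v$ on $Z_Y$. Hence, when a module $B$ is attached to $Y$, Lemma~\ref{lem:glue} applies to $(Y\cup\{B\})|I$ with
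\begin{equation}\label{eq:attach}
Z'=Z_Y,\qquad Z''=R_B(I).
\end{equation}

For (a), enlarge $Y$ to $X$ one module at a time. By Lemma~\ref{lem:glue}(b), each component projects onto the previous one, and the last is $Z$.

For (b), let $Y$ consist of the modules at $v$. They share no other port, so $(u_B)$ is a state of $Y$. Attaching them one at a time and using Lemma~\ref{lem:glue}(a) shows that this state lies in $Z_Y$. By (a), it extends to a state of $Z$.
\end{proof}

\begin{theorem}\label{thm:criterion}
In a tree system, $I(s)$ is the bounding box of the component of $s$. Two states $s$ and $t$ are connected if and only if $I(s)=I(t)$ and, for every module $B$, the vertices $s_B$ and $t_B$ are connected in $B|I(s)$. This can be decided in time linear in the size of the system.
\end{theorem}

\begin{proof}
We claim that, throughout Box Growth, the component $Z(I)$ of $s$ in $X|I$ has bounding box $I$. This holds initially. Suppose that an end of $I_v$ is open, as witnessed by vertices $u_B$. Lemma~\ref{lem:project}(b), applied to $X|I$, gives a state of $Z(I)$ that contains all these witnesses at once. From that state, one move takes $v$ past the end. The claim therefore holds for the enlarged box.

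At termination, no move from $Z(I)$ leaves $I$, since such a move would witness an open end. Thus $Z(I)$ is the whole component of $s$.

The stated conditions are now clearly necessary. Suppose that they hold, with common box $I$. We show by induction that $s$ and $t$ are connected in $Y|I$ for every subsystem $Y$. For one module this is assumed. When $B$ is attached to $Y$ at $v$, the sets in (\ref{eq:attach}) are the same for $s$ as for $t$. By Lemma~\ref{lem:glue}(a), both components contain every state of $Z'\times Z''$ at the lower end of $I_v$. Such a state exists, so the components coincide.

For the running time, maintain one graph search in each module. When it meets an edge that leaves the box, put the edge on a waiting list for that module and that end. For each end, count the modules with a nonempty list. The end is open when all modules at its port are counted. Extending it brings all its waiting edges inside the box, and the searches resume from them. Each edge is handled a bounded number of times.
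\end{proof}

\subsection{Completeness of Motion Extraction}

A solution may have to be exponentially long (Section~\ref{sec:analysis}), so we cannot afford to store it.

\begin{theorem}\label{thm:stream}
If $s$ and $t$ are connected in a tree system $X$, a walk between them can be output deterministically so that the memory, and the time before each move, are polynomial in the size of $X$.
\end{theorem}

\begin{proof}
\emph{Finding states.} Given a port $v$ and a value in $I(s)_v$, we can find a state with that value in the component of $s$ in polynomial time. Put $I=I(s)$, take a module $B$ at $v$, and choose a vertex of $R_B(I)$ with that value. Attach the other modules one at a time. At each stage, use Theorem~\ref{thm:criterion} to find a vertex of the new module for which the partial state is connected to $s$ in the current subsystem restricted to $I$. One exists by Lemma~\ref{lem:project}(a).

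\emph{Dividing the task.} Assume $s\ne t$. For one module we use graph search. Otherwise, write $X$ as a subsystem $X'$ with a module $B$ attached at $v$. Call $(a,c)$ a \emph{crossing} if $a_v\le c_v$ and the two states are connected when $v$ is restricted to $[a_v,c_v]$.

Let $W$ run through the intervals taken by $I_v$ during Box Growth from $s$. By the claim in the proof of Theorem~\ref{thm:criterion}, the component of $s$ with $v$ restricted to $W$ reaches both ends of $W$. Maintain states $a,c$ of that component at the two ends. Initially $a=c=s$, and each time $W$ grows we replace one of them as above. Every pair $(a,c)$ is a crossing that shares a state with the previous pair.

Do the same from $t$. The final $a$ for $s$ and the final $c$ for $t$ also form a crossing. In polynomial time we thus obtain a sequence of distinct states from $s$ to $t$ in which consecutive states form a crossing, in one order or the other.

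For each crossing $(a,c)$, restrict $v$ to $[a_v,c_v]$. Let $Q$ be a shortest walk from $a$ to $c$ in $B$, and let $P$ be the recursively defined walk from $a$ to $c$ in $X'$. Combine them as in Lemma~\ref{lem:climb}. Concatenating the results, reversed where necessary, defines a finite walk from $s$ to $t$.

\emph{Following the walk.} A \emph{cursor} rests on one move of a walk and exposes its two end states. It can be created at the first or last move. It can also be shifted across either end state to the adjacent move, or report that there is none.

A cursor for our walk stores the sequence of crossings, the current walk $Q$, its position in the current edge of $\Gamma$, and one cursor for $P$. Creating it requires at most one recursive creation. A shift inside an edge of $\Gamma$, or across a turn, leaves the cursor for $P$ in place. A shift across a non-turn shifts that cursor once, and the new step of $P$ determines the next edge of $\Gamma$. If there is no new step, the crossing is finished, and we create a cursor for the adjacent one. Crossings with $a_v=c_v$ are plain concatenations and obey the same bounds.

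So a shift needs at most one recursive shift and one recursive creation, plus polynomial work $T$. With $k$ modules, creation costs $O(kT)$ and a shift costs $O(k^2T)$. Each of the $k$ levels uses polynomial memory.
\end{proof}

\subsection{Overall Completeness}

\begin{theorem}\label{thm:upper}
For instances on a graph $H$ with $n$ vertices and $\beta=\beta(H)$, there is a resolution-complete planner that uses
\begin{equation}\label{eq:cost}
O\!\left(n\beta\,(1/\eps+4)^{\beta}\right)
\end{equation}
local tests and operations, once the blocks are known. After answering ``yes,'' it outputs a solution segment by segment, with delay and memory polynomial in (\ref{eq:cost}).
\end{theorem}

\begin{proof}
For each coordinate $v$, choose a set $A_v\subset[0,1]$ that contains $0,1,s_v,t_v$ and has gaps at most $\eps$. At most $1/\eps+4$ values are needed. The module for a block $B$ consists of the points and edges of the grid $\prod_{v\in B}A_v$ that pass the local test. Its ports are the coordinates in $B$, with values given by rank in $A_v$. The total size is bounded by (\ref{eq:cost}).

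Each connected component of $H$ gives a tree system, and we solve these one after another with Theorems~\ref{thm:criterion} and~\ref{thm:stream}. Together, their states and moves are exactly the feasible points and edges of the full grid $\prod_vA_v$. A positive answer therefore gives a solution.

Conversely, every closed grid cell that meets a path with clearance $\eps$ lies in $C$. These cells have a connected union, and two cells that meet share a grid point. Their edges therefore connect $s$ to $t$.
\end{proof}

If $\eps$ is unknown, let $A_v$ consist of $0,1,s_v,t_v$ and $N$ uniform samples. Divide $[0,1]$ into $\lceil2/\eps\rceil\le3/\eps$ equal intervals. If each is sampled, all gaps are at most $\eps$. With $O(n\beta(N+4)^\beta)$ local tests, a union bound gives
\[
\Pr[\text{FAILURE}]\le(3n/\eps)\exp(-\eps N/3)
\]
whenever a solution with clearance $\eps$ exists.

\section{Proof of Hardness}

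We now show that no large block can be exploited further. We encode a register machine as a network of segments in configuration space, and give each edge of the graph only a two-dimensional projection of this network. The main step is to prove that 2-connectivity forces any motion to stay near the network.

\subsection{Encoding a Machine}

Let $H$ be 2-connected with $b\ge3$ vertices. Such a graph has an \emph{$st$-numbering}, computable in linear time \cite{even}: the vertices are numbered $1,\dots,b$ so that $\{1,b\}$ is an edge and every other vertex has both a lower and a higher neighbor. Every vertex then lies on an increasing path from $1$ to $b$.

A \emph{machine} has contents $g\in\{0,\dots,M-1\}^b$ and rules $j=1,\dots,J$. Rule $j$ consists of a register $w_j\notin\{1,b\}$ and a nonempty product set $S_j=\prod_vS_{j,v}$. It allows $g$ to be replaced by $g'$ if both lie in $S_j$ and they agree outside $w_j$. Contents are \emph{equivalent} if a sequence of such replacements joins them. Put
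\[
D=2b,\quad K=(J+1)D,\quad \mu=\frac1{20b},\quad \eta=\frac1{200b^5}.
\]
We work in $[0,KM]^b$ and rescale at the end. A number $\xi$ has \emph{zone} $\lfloor\xi/K\rfloor$ and \emph{residue} $\xi\bmod K$. Define the point $\Phi(g;q,p)$ by
\[
\Phi(g;q,p)_v=Kg_v+q+vp.
\]
The network $\Sigma$ is the union of the following segments, each labeled by $g$.
\begin{itemize}
\item For every $g$, the \emph{spine} $\Phi(g;q,0)$, $1\le q\le K-1$.
\item For every rule $j$ and $g\in S_j$, the \emph{tooth} $\Phi(g;jD,p)$, $0\le p\le1$.
\item For every rule $j$ and $g\in S_j$, the \emph{slide}, consisting of all points of the cube that agree with $\Phi(g;jD,1)$ outside coordinate $w_j$.
\end{itemize}
Apart from the free coordinate of a slide, all residues lie in $[1,K-1]$. Two such coordinates that differ by less than $2$ have the same zone. The residues belonging to rule $j$ lie in $[jD,jD+b]$, at distance at least $b$ from those of other rules.

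For each edge $uv$ of $H$, the constraint is that $(x_u,x_v)$ lie within $\eta$ of the projection of $\Sigma$ to that plane. A slide with $w_j\notin\{u,v\}$ projects to a point of a projected tooth, and we disregard it. A slide with $w_j=v$ projects to a segment on which $x_u$ is constant with residue $jD+u$. We say that it is \emph{anchored} at $u$. Since each $S_j$ is a product, the constraint is an explicit union of $O(JM^2)$ convex polygons.

\subsection{Confinement to the Network}

Projected segments cross, and a single edge of $H$ cannot prevent a wrong turn at a crossing. The next lemma shows that the edges together do prevent it.

\begin{lemma}\label{lem:confine}
If $x$ is feasible and lies within $\mu$ of $\Sigma$, then it lies within $\mu/2=5b^4\eta$ of $\Sigma$.
\end{lemma}

\begin{proof}
Choose $z\in\Sigma$ within $\mu$ of $x$, on a segment labeled $g$, and put $y_v=x_v-Kg_v$. For each edge $uv$, choose a point of a projected segment within $\eta$ of $(x_u,x_v)$. We say that the edge \emph{uses} this segment. The chosen point is within $2\mu$ of $(z_u,z_v)$.

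\emph{Case 1: $z=\Phi(g;q,0)$, with $|q-jD|\ge1/2$ for every rule $j$.}
If an edge used a tooth of rule $j$ at parameter $p'$, both $jD+up'$ and $jD+vp'$ would be within $2\mu$ of $q$. This gives $p'\le4\mu$ and $|q-jD|\le2\mu+4b\mu<1/2$, a contradiction.

If an edge uses a slide of rule $j$ anchored at $u$, then $jD+u$ is the integer nearest to $q$. This determines $j$ and $u$, and hence the edge $uw_j$. So all edges but at most one use spines, and satisfy $|y_u-y_v|\le2\eta$. These edges connect all vertices and include $\{1,b\}$. Every $y_v$ is therefore within $2b\eta$ of the spine parameter used by $\{1,b\}$, and $x$ is within $2b\eta$ of a spine.

\emph{Case 2: $z=\Phi(g;q,0)$ with $|q-jD|<1/2$, or $z=\Phi(g;jD,p)$ with $p\le1/2$.}
The residue of $z_u$ lies in $(jD-\frac12,\,jD+u-\frac12]$. Each edge therefore uses a spine or a tooth of rule $j$. For an edge with $u<v$, define its \emph{gain} $\kappa$ to be $1$ for a spine and $v/u$ for a tooth. With $\delta_v=y_v-jD$, we have $|\delta_v/\kappa-\delta_u|\le2\eta$.

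Along an increasing path from $1$ to $v$, the product $G$ of the gains lies in $[1,b]$. Adding the errors gives $|\delta_v/G-\delta_1|\le2b\eta$, so
\begin{equation}\label{eq:gain}
|\delta_v-G\delta_1|\le2b^2\eta.
\end{equation}
If $|\delta_1|\le4b^3\eta$, then $|\delta_v|\le5b^4\eta$ for all $v$, and $x$ is within this distance of $\Phi(g;jD,0)\in\Sigma$.

Otherwise, (\ref{eq:gain}) shows that the products along any two increasing paths from $1$ to $b$ differ by less than $1/b$. The one-edge path $\{1,b\}$ has product $1$ or $b$. A path that uses a tooth has product at least $b/(b-1)>1+1/b$, and a path that uses a spine has product at most $b-1$. Hence all edges on all these paths use the same kind of segment as $\{1,b\}$.

Every vertex lies on such a path. So (\ref{eq:gain}) holds with $G=1$ for all $v$, or with $G=v$ for all $v$. In the second situation every $v$ belongs to an edge that uses a tooth of rule $j$, so $g_v\in S_{j,v}$, and the tooth labeled $g$ is present in $\Sigma$. In both situations, $x$ is within $2b^2\eta+b\eta$ of the point of $\Sigma$ with label $g$ and the parameter used by $\{1,b\}$.

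\emph{Case 3: $z$ is on a tooth of rule $j$ with $p>1/2$, or on a slide of rule $j$.}
For a slide put $p=1$. Write $w=w_j$ and $\delta_u=y_u-jD$. For $u\ne w$, the residue of $z_u$ is $jD+up$. So any tooth used by an edge at $u$, and any used slide anchored at $u$, belongs to rule $j$.

It follows that no edge of $H-w$ uses a slide. Nor does such an edge use a spine, because its two residues in $z$ differ by more than $1/2>4\mu$. Each therefore uses a tooth of rule $j$, and satisfies $|\delta_u/u-\delta_v/v|\le2\eta$. Let $p^*\ge p-2\mu>1/3$ be the parameter used by $\{1,b\}$. Since $H-w$ is connected,
\begin{equation}\label{eq:pstar}
|\delta_u/u-p^*|\le2b\eta\qquad(u\ne w).
\end{equation}

Suppose that some edge $uw$ uses a slide anchored at $u$. Then $|\delta_u-u|\le\eta$, so $|p^*-1|\le3b\eta$. By (\ref{eq:pstar}), $x$ is within $5b^2\eta$ of the slide of rule $j$ labeled $g$.

Otherwise each edge $uw$ uses a tooth, a spine, or a slide anchored at $w$. In the last event the slide belongs to a rule $j'\ne j$ with $w_{j'}=u$. By (\ref{eq:pstar}), the residue of $x_w$ is within $4b^2\eta$ of, respectively,
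\[
jD+wp^*,\qquad jD+up^*,\qquad\text{or}\qquad j'D+w.
\]
Apply this to two different neighbors of $w$. If both edges use slides, their rules differ, since they write different registers. Thus, unless both edges use teeth, the two displayed values differ by at least $p^*>1/3>8b^2\eta$, which is impossible.

So both edges use teeth, and the zone of $x_w$ lies in $S_{j,w}$. Let $g'\in S_j$ be $g$ with this zone in register $w$. Then $x$ is within $4b^2\eta$ of $\Phi(g';jD,p^*)\in\Sigma$.
\end{proof}

\begin{lemma}\label{lem:simulate}
Let $s=\Phi(g;1,0)$ and $t=\Phi(g';1,0)$, and rescale to the unit cube. If $g$ and $g'$ are equivalent, there is a solution with clearance
\[
\eps=\frac{\eta}{KM}=\frac1{400\,b^6(J+1)M}.
\]
Otherwise there is no solution.
\end{lemma}

\begin{proof}
We use the coordinates before rescaling. To apply a rule, follow the spine to its tooth, go to the tip, slide to the tip for the new contents, and return along the new tooth. Every point within $\eta$ of $\Sigma$ is feasible, which proves the first statement.

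Along any solution, the distance to $\Sigma$ is continuous and starts at zero. By Lemma~\ref{lem:confine} it never lies in $(\mu/2,\mu]$, so it never exceeds $\mu/2$.

Segments within $\mu$ of each other have equivalent labels. Indeed, if neither is a slide, their zones agree and the labels are equal. If one is a slide of rule $j$, its coordinates $1$ and $b$ have residues $jD+1$ and $jD+b$. The other must then be a tooth or slide of rule $j$, so both labels lie in $S_j$ and agree outside $w_j$.

Group the segments by the equivalence class of their labels. The closed $\mu/2$-neighborhoods of these finitely many groups are disjoint, so a solution remains in one of them.
\end{proof}

\subsection{Overall Hardness}

We use two published results. First, it is PSPACE-complete to decide whether one proper 4-coloring of a graph can be changed into another, one vertex at a time, through proper colorings \cite{bonsma}. Second, ETH implies that, for some $\gamma>0$, 3-colorability of graphs with $m$ vertices cannot be decided in time $O(2^{\gamma m})$ \cite{ipz}.

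\begin{theorem}\label{thm:lower}
Consider resolution-complete planning for polygonal instances of length $L$, with $1/\eps$ given in unary.
\begin{enumerate}
\item[(a)] Let $H_1,H_2,\dots$ be any graphs such that $\beta(H_m)\ge m$ and $H_m$ can be constructed in time polynomial in $m$. Planning on these graphs is PSPACE-complete.
\item[(b)] Under ETH there are constants $c>0$ and $\beta_0$ such that, for every fixed graph $H$ with $\beta(H)\ge\beta_0$, no planner for instances on $H$ runs in time $O((L/\eps)^{c\beta(H)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we apply Lemma~\ref{lem:simulate} to a largest block, of size $b$, and leave the other coordinates unconstrained.

(a) Savitch's theorem, applied to the full grid of Theorem~\ref{thm:upper}, gives a planner in polynomial space. For hardness, take a recoloring instance with $m$ vertices and use $H_{m+2}$. Store the colors in registers other than $1$ and $b$, with $M=4$. For each vertex $w$ and each pair of colors, add a rule that writes $w$, requires its color to be in the pair, and requires its neighbors in the recoloring instance to avoid both colors. These $6m$ rules allow exactly the proper recolorings. Both $L$ and $1/\eps$ are polynomial in $m$.

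(b) Take a 3-coloring instance with $m$ vertices. After adding isolated vertices, divide it into $k=b-3$ groups of size $\lceil m/k\rceil$. Give each group a data register that holds its coloring, so $M=3^{\lceil m/k\rceil}$. One more register is a counter with values $0,\dots,T$, where $T=\binom k2<M$ for large $m$.

A data register may be rewritten when the counter is $0$ or $T$. For the $e$th pair of groups and each proper coloring of their union, add a rule that moves the counter between $e-1$ and $e$ when the two registers hold that coloring. The start has all registers zero. The goal differs only in having counter $T$.

If the graph is 3-colorable, we write a coloring, count to $T$, and reset the data. Conversely, consider the first time that the counter reaches $T$, and the last earlier time that it is $0$. The data are constant in between, and every pair of groups is checked. So the data form a proper coloring.

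For fixed $H$ we have $J=O(M^2)$ and $1/\eps=O(M^3)$, and the instance is written in time $O(M^5)$. A planner with the stated running time would decide 3-colorability in time
\[
O(M^{8cb+5})=O\!\left(3^{(8cb+5)m/(b-3)}\right).
\]
This is $O(2^{\gamma m})$ when $c$ is small enough and $b\ge\beta_0$ is large enough, both depending only on $\gamma$.
\end{proof}

\section{Analysis}\label{sec:analysis}

\subsection{Theoretical Analysis}

Theorems~\ref{thm:upper} and~\ref{thm:lower}(b) together give the classification.

\begin{corollary}\label{cor:dichotomy}
Assume ETH, and let $\mathcal H$ be any class of graphs. Polygonal instances on $\mathcal H$ have a resolution-complete planner running in time polynomial in the input length and $1/\eps$ if and only if $\beta$ is bounded on $\mathcal H$.
\end{corollary}

In particular, bounded treewidth does not suffice. Rings have treewidth two and maximum degree two, and Theorem~\ref{thm:lower}(a) applies to them.

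The tractable cases can still require very long motions. Let $\varphi$ be zero on $[0,\frac15]\cup[\frac45,1]$, equal to one at $\frac12$, and linear in between. On a chain, impose
\[
|x_{i+1}-\varphi(x_i)|\le\tfrac15,
\]
with $s=(0,\dots,0)$ and $t=(1,0,\dots,0)$. The curve $x_{i+1}=\varphi(x_i)$ is a solution with clearance $1/25$. Each passage of $x_i$ between $[0,\frac15]$ and $[\frac45,1]$ forces two such passages of $x_{i+1}$, so $x_n$ makes at least $2^{n-1}$. A planner that establishes feasibility by storing a path of straight segments therefore needs exponential time here. Box Growth needs $O(n)$.

In the terms of \cite{source}, Lemma~\ref{lem:project}(a) closes the gap between necessary and sufficient conditions on the grid. The set $R_B(I(s))$ is computed by low-dimensional searches, and it is exactly the projection of the reachable set. Fixing a route, as the RPG does, replaces six torso coordinates by one. This can split a large block into small ones if the limbs interact only through the torso. A balance constraint that involves every joint leaves $\beta=n$, and then our planner gives no saving.

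\subsection{Path Coordination}

For robots that move back and forth along fixed paths, let $x_v$ be the position of robot $v$ on its path, and let $H$ join the pairs that can collide. Theorem~\ref{thm:upper} lowers the exponent from the largest connected component \cite{simeon} to the largest block. The lower bounds also hold in this geometric setting.

\begin{corollary}
The lower bounds of Theorem~\ref{thm:lower} hold for rigid polyhedra in $\mathbb R^3$, each translating along a line segment, when only the pairs joined in the graph can collide.
\end{corollary}

\begin{proof}
Displace robot $v$ by $x_vd_v$, where $d_v=(1,v,0)$. For an edge $uv$ of the chosen block, the map $A(x_u,x_v)=x_vd_v-x_ud_u$ is a linear bijection onto the horizontal plane. Let $F$ be the $\eps$-neighborhood of the projection of the rescaled network. Give robot $u$ a horizontal plate covering $A([-1,2]^2)$, with a groove of shape $A(F)$ in its top. Give robot $v$ a vertical peg with cross-section $A([-\eps/3,\eps/3]^2)$ that reaches down into the groove.

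If peg and plate do not collide, then $(x_u,x_v)\in F$. If $x$ is within $\eps/3$ of the network, they do not collide. All displacements are horizontal and have length at most $n+1$. We can therefore place the pairs far apart and join the parts of each robot with struts that leave plates downward, leave pegs upward, and otherwise stay more than $2(n+1)$ from other robots. This creates no further collisions.

Lemma~\ref{lem:simulate} now holds with clearance $\eps/3$. The size and construction time grow by a fixed polynomial, which changes only $c$ and $\beta_0$.
\end{proof}

\section{Conclusion}

We have shown that, for interval joints and reversible motion, a resolution-complete planner only has to search the blocks of the coupling graph. The blocks need to exchange just one interval for each shared joint. Under ETH, the resulting exponent is optimal up to a constant factor on every graph with a large enough block.

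Two limitations remain. First, Box Growth needs shared coordinates to range over intervals, and needs motions to be reversible. It does not cover a freely rotating joint at a cut vertex, or dynamic motion, and it does not seek short solutions. Second, the lower bounds use a clearance that shrinks polynomially with the size of the instance. The classification for a fixed clearance is left open.

\end{document}
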